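# When Does Regularization Smooth the Value Function in Non-convex Bi-level Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bi-level Value-Function-based Interior-point Method (BVFIM) adds a squared norm to its two inner problems to make their value functions differentiable. Its gradient formula is proved for unique inner minimizers, which the symmetries of a neural network typically exclude. We determine when this smoothing takes place in data hyper-cleaning. For any scalar-output model, it works for all labels exactly when the least squared norm needed to produce given predictions is convex in those predictions. Among fully connected networks, this holds on all inputs only at depth two, and only for affine or positively homogeneous activations. Thus the non-smooth ReLU yields a smooth approximation, while tanh, sigmoid and GELU fail at every width. We find the exact worst-case width for ReLU and study whether other regularizers repair the failure. Where smoothing works, we bound the number of BVFIM steps without any lower-level error bound, even though the true upper-level value function can be discontinuous.

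## 1. Introduction

Many learning tasks choose hyper-parameters $x$ according to the performance of a model $y$ trained with them. They lead to the Bi-Level Optimization (BLO) problem

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x)=\inf_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x)=\arg\min_y f(x,y),$$

with Upper-Level (UL) objective $F$ and Lower-Level (LL) objective $f$.

To handle non-convex $f$, Liu et al. (2021) regularize the LL value function by a squared norm and place it inside a logarithmic barrier. The resulting method, BVFIM, runs gradient descent on this approximation of $\varphi$. The squared norms are meant to make the approximation smooth. Their Proposition 1 confirms this when both regularized inner problems have unique minimizers.

Their hyper-cleaning experiment, however, uses a two-layer linear network. Changing the sign of both weight matrices preserves the predictions and the norm, so uniqueness fails unless the matrices vanish. This raises the question we answer: *for which non-convex models does the regularization actually smooth the problem?*

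### 1.1 Related Work

**Non-convex lower levels.** Differentiability and complexity results rely on Polyak–Łojasiewicz (PL) or error-bound conditions that are uniform in $x$ (Kwon et al., 2024; Chen et al., 2024). Xiao & Chen (2024) establish PL-type conditions for linear models, and Bolte et al. (2025) use a parametric Morse condition. Moreau-envelope methods (Liu et al., 2024) gain smoothness by replacing LL optimality with LL stationarity. Petrulionyte et al. (2024) exploit the curvature of the loss in the predictions, as we do, but pose the LL problem over a function space.

*Table 1. Hypotheses for differentiating through a non-convex LL problem.*

| Work | Regularity of $f$ in $y$ | Main hypothesis |
|---|---|---|
| Liu et al. (2021) | $C^1$ | Unique regularized minimizers |
| Kwon et al.; Chen et al. (2024) | Smooth | Uniform PL or error bound |
| Bolte et al. (2025) | $C^3$ | Non-degenerate critical points |
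| This paper | Continuous | Hidden convexity, also shown necessary (for hyper-cleaning) |

**Regularized networks.** Convex descriptions of wide two-layer networks, with width bounds of Carathéodory type, are well known (Bengio et al., 2005; Rosset et al., 2007; Haeffele & Vidal, 2017; Pilanci & Ergen, 2020). Lemma 2 restates them. Mishkin & Pilanci (2023) study uniqueness of the fit and continuity of regularization paths for ReLU networks.

On the negative side, Ziyin & Ueda (2023) show that deep linear networks leave the origin discontinuously as weight decay decreases. Theorem 3 builds on this mechanism. Oostwal et al. (2021) find a related contrast between ReLU and sigmoidal units in a teacher–student model. The converse in Theorem 1 adapts the Motzkin–Bunt argument for Chebyshev sets; see Wang (2010) for its form for functions.

### 1.2 Our Contributions

1. We give a necessary and sufficient condition for smoothing. Under it, the BVFIM gradient formula is exact for arbitrary inner minimizers (Theorem 1).
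2. We classify the depths and activations that satisfy the condition, and find the exact width threshold for ReLU (Theorem 2).
3. We show that smooth or deep networks have kinks of width-independent size on every binary data set whose classes overlap and which the network can separate (Theorem 3). Changing the norm repairs deep ReLU networks, but no power of a norm repairs a non-polynomial analytic activation (Theorem 4).
4. We bound the number of BVFIM steps on a class that includes problems with discontinuous $\varphi$, where uniform error bounds cannot hold (Theorem 5 and Proposition 2).

## 2. BVFIM for Data Hyper-cleaning

Let $h_y(\xi)\in\mathbb R^c$ be a model that is continuous in $y\in\mathbb R^n$. For training samples $(\xi_i,v_i)$, $1\le i\le m$, let $\ell_i(y)$ be the loss of $h_y(\xi_i)$ against $v_i$. Inputs may repeat. The loss is the squared error $\frac12\|u-v\|^2$, the logistic loss or the cross-entropy. The UL objective $F(y)$ is a sum of such losses over a validation set, and

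$$f(x,y)=\langle x,\ell(y)\rangle+\beta\,\Omega(y),\qquad \Omega(y)=\tfrac12\|y\|^2,\qquad x\in(0,\infty)^m .$$

Here $\beta\ge0$ is an optional weight decay. Liu et al. take $\beta=0$ and parametrize $(0,1)^m$ by sigmoids, which does not affect differentiability.

For positive $\mu=(\mu_1,\mu_2)$, $\theta$ and $\tau$, BVFIM uses

$$f^*_\mu(x)=\min_z\; f(x,z)+\mu_1\Omega(z)+\mu_2,\tag{1}$$

$$\varphi_{\mu,\theta,\tau}(x)=\min_y\Phi(x,y),\qquad \Phi(x,y)=F(y)+\theta\,\Omega(y)-\tau\ln s(x,y),\tag{2}$$

where the slack $s(x,y)=f^*_\mu(x)-f(x,y)$ must be positive. From minimizers $z$ of (1) and $y$ of (2), it forms

$$G=\frac{\tau}{s(x,y)}\big(\ell(y)-\ell(z)\big).\tag{3}$$

We write $\nu=\beta+\mu_1$ throughout.

We use Danskin's theorem in the following form. If $\psi$ and $\nabla_p\psi$ are continuous and $Y$ is compact, then $\min_{y\in Y}\psi(p,y)$ has directional derivative $\min\langle\nabla_p\psi(p,y),d\rangle$ in direction $d$, the minimum being over the minimizers $y$. It is differentiable exactly when all minimizers give the same gradient. In particular, the concave function $f^*_\mu$ is differentiable at $x$ exactly when all minimizers of (1) share one loss vector.

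## 3. Smoothness without Uniqueness

For a set $\Xi$ of $N$ distinct inputs, write $h(y)=(h_y(\xi))_{\xi\in\Xi}$ and

$$R(u)=\min\{\Omega(y):h(y)=u\},\qquad \min\emptyset=+\infty .$$

The sublevel sets of $R$ are compact, so $R$ is lower semicontinuous.

**Definition 1.** The model is *hidden convex* on $\Xi$ if $R$ is convex. Equivalently, for all $y,y'$ and $t\in[0,1]$ there is $y_t$ with

$$h(y_t)=(1-t)h(y)+th(y'),\qquad \Omega(y_t)\le(1-t)\Omega(y)+t\,\Omega(y').\tag{4}$$

The curvature we need comes from the loss.

**Lemma 1.** Let $\mathcal L$ be one of the three losses, with a fixed label. If $\mathcal L(u),\mathcal L(u')\le B$, then

$$\mathcal L\Big(\frac{u+u'}2\Big)\le\frac{\mathcal L(u)+\mathcal L(u')}2-\gamma_B\big(\mathcal L(u)-\mathcal L(u')\big)^2,$$

where $\gamma_B=1/(32B)$ for the squared error and $\gamma_B=e^{-B}/16$ otherwise.

**Theorem 1.**

1. Suppose the model is hidden convex on the set of training and validation inputs. Then $f^*_\mu$ and $\varphi_{\mu,\theta,\tau}$ have locally Lipschitz gradients. For every choice of inner minimizers, $\nabla f^*_\mu=\ell(z)$ and $\nabla\varphi_{\mu,\theta,\tau}=G$.
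2. Conversely, let $c=1$ and fix $\mu$. If $f^*_\mu$ is differentiable on $(0,1)^m$ for every squared-error training set with inputs in $\Xi$, then the model is hidden convex on $\Xi$.

## 4. Theoretical Investigations

We now decide which networks are hidden convex. All proofs are in the Appendix.

**Assumption 1.** Unless stated otherwise, the model is a scalar-output network of depth $D\ge2$,

$$h_y(\xi)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1\xi)),\qquad y=(W_1,\dots,W_D).$$

The activation $\sigma$ is non-constant, locally Lipschitz, and has one-sided derivatives at $0$.

Positively homogeneous activations have the form $b_1t+b_2|t|$. They include ReLU and leaky ReLU.

**Lemma 2** (known). Let $D=2$, with $M$ hidden neurons, $d$ input coordinates and $c$ outputs.

1. If $\sigma$ is positively homogeneous and $M\ge cN$, the model is hidden convex on any $N$ inputs.
2. If $\sigma$ is linear and $M\ge\min(c,d)$, it is hidden convex on all input sets, with or without an output bias.

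By part 2, Theorem 1 justifies formula (3) in the hyper-cleaning experiment of Liu et al.

The main obstruction is a direction that the network can reach, but only inefficiently when its weights are small.

**Definition 2.** A vector $q\in\mathbb R^\Xi$ is *flat* if $\langle q,h(y)\rangle$ is not identically zero and is $o(\Omega(y))$ as $y\to0$.

**Lemma 3.** A network with a flat vector is not hidden convex on $\Xi$.

**Theorem 2.** Under Assumption 1, the following hold.

1. Let $D=2$. The network is hidden convex on any $N$ inputs if $\sigma$ is positively homogeneous and $M\ge N$, or if $\sigma$ is affine and $M\ge2$.
2. For every other pair $(D,\sigma)$, there is a set of at most seven inputs on which the network is not hidden convex for any choice of widths.
3. For two-layer ReLU networks and every $N\ge3$, there are $N$ inputs in $\mathbb R^3$ on which no width $1\le M<N$ is hidden convex.

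Liu et al. assume continuously differentiable objectives. Among networks with a $C^1$ activation, their regularization is therefore guaranteed to smooth only two-layer affine networks, the type used in their experiment.

The failure also occurs on ordinary classification data. We say that samples with labels $v_i=\pm1$ *overlap* if some $\bar x\in(0,\infty)^m$ satisfies

$$\textstyle\sum_i\bar x_iv_i=0,\qquad \sum_i\bar x_iv_i\xi_i=0.\tag{5}$$

This means that the relative interiors of the convex hulls of the two classes meet.

**Theorem 3.** Let $\sigma$ be Lipschitz, and suppose that $D\ge3$ or that $\sigma$ is differentiable at $0$. Use the logistic or squared loss. Suppose the training samples overlap, and some depth-$D$ network with widths at most $M_0$ has $v_ih_y(\xi_i)>0$ for all $i$.

Then there is a constant $C$ such that, for all widths at least $M_0$ and all $\beta,\mu$:

1. There is $t\in[\nu/C,C\nu]$ such that the slope of $f^*_\mu$ along $\bar x$ drops by at least $1/C$ at $t\bar x$.
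2. For every validation set and almost every $(\theta,\tau)$, the function $\varphi_{\mu,\theta,\tau}$ is not differentiable at that point.
3. If each sample is also listed with the opposite label, both non-differentiability statements hold at a point within $O(\sqrt\nu)$ of $(\frac12,\dots,\frac12)$ as $\nu\to0$.

As $\mu_1\to0$, the kink in part 1 stays in a compact set of positive weights if $\beta>0$. The kink in part 3 does so when $\beta=0$.

For ReLU, in contrast, kinks shrink with the width at a rate independent of $N$. Write $\|u\|_x^2=\sum_ix_iu_i^2$, and let $\Lambda$ be the largest eigenvalue of $\sum_ix_i\xi_i\xi_i^\top$.

**Proposition 1.** Let $D=2$, let $\sigma$ be positively homogeneous with $|\sigma(t)|\le|t|$, and use the squared error. At any width $M$, any two minimizers of (1) satisfy

$$\sum_ix_i\,|\ell_i(z)-\ell_i(z')|\le\frac{\|v\|_x^3\sqrt\Lambda}{\nu\sqrt M}.$$

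Finally, we consider other regularizers. Call $\Omega\ge0$ *admissible* if it is continuous, coercive, and vanishes exactly at $0$. Theorem 1, Lemma 3 and Theorem 5 hold for any admissible $\Omega$, with the same proofs.

**Theorem 4.**

1. Let $\sigma$ be real analytic and not a polynomial, and let $p\ge1$ be an integer. At every depth there are $p+2$ inputs on which hidden convexity fails for all widths and all admissible $\Omega$ with $\|y\|^p=O(\Omega(y))$ near $0$.
2. Let $\sigma$ be positively homogeneous and $\Omega(y)=\max_l\|W_l\|_\infty^D$, where $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. If all hidden widths are at least $(N+1)^{D-1}$, the network is hidden convex on any $N$ inputs.

Part 2 rests on the convexity of per-unit $\ell_1$ network classes (Neyshabur et al., 2015). With Theorem 1, it gives a smooth version of BVFIM for ReLU networks of any depth.

## 5. Complexity Analysis

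Let $\mathcal X\subset(0,\infty)^m$ be compact and convex, and let $\underline x$ be the smallest coordinate of any of its points. Put

$$\bar s=\max_{\mathcal X}f(x,0)+\mu_2,\qquad A=\sup\{F(z)+\theta\,\Omega(z)\},\qquad K=\frac1{4\gamma_B\,\underline x}.$$

The supremum runs over minimizers of (1) at points of $\mathcal X$, and $B>0$ bounds their individual losses. Any $B\ge\max_{\mathcal X}f(x,0)/\underline x$ works. Hence $K$ can be chosen independently of the architecture and of $(\mu,\theta,\tau)$.

Let $y_l$ and $G_l$ be a minimizer of (2) and the direction (3) at $x_l$. We take a step proportional to the slack:

$$x_{l+1}=P_{\mathcal X}(x_l-\alpha_lG_l),\qquad \alpha_l=\frac{s(x_l,y_l)}{\tau K}.$$

**Theorem 5.** Under the hypothesis of Theorem 1(1), $y_l$ remains strictly feasible at $x_{l+1}$. The number of indices with $\|x_l-x_{l+1}\|/\alpha_l>\epsilon$ is at most

$$\Big(A+\tau\ln\frac{\bar s}{\mu_2}\Big)\Big(\frac1\tau+\frac{2K(A+\tau)}{\mu_2\,\epsilon^2}\Big).$$

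If $\beta>0$, then $A$ stays bounded as the parameters vanish. Under the condition $\tau\ln\mu_2\to0$ of Liu et al., the bound is then $O(\tau^{-1}+\mu_2^{-1}\epsilon^{-2})$.

This counts UL steps to approximate stationarity of $\varphi_{\mu,\theta,\tau}$, with (1) and (2) solved globally. It does not bound the cost of those solves.

## 6. A Toy Example

Hidden convexity does not make the original problem regular. Take $D=2$, $\sigma(t)=|t|$, $M\ge5$, $\beta=1$ and the squared error. The training inputs are

$$e_1,\quad e_2,\quad e_1+e_3,\quad e_2+e_3\in\mathbb R^3,$$

each listed with the labels $10$ and $-10$. The only validation sample is $(e_1+e_2,0)$.

**Proposition 2.** Theorems 1 and 5 apply to this problem, and $\varphi$ is discontinuous.

A bound $\operatorname{dist}(y,\mathcal S(x))\le C(f(x,y)-\min f(x,\cdot))^\delta$ with $\delta>0$, holding uniformly near the graph of $\mathcal S$, would make $\varphi$ continuous. The example therefore satisfies no such error bound.

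## 7. Conclusions

In hyper-cleaning, the regularization in BVFIM guarantees smoothness exactly when the model is hidden convex. Under Assumption 1 this leaves two-layer affine networks and sufficiently wide two-layer positively homogeneous networks.

The classification concerns scalar-output networks without separate biases. Theorem 3 exhibits the kink at which the zero network loses optimality and does not count other kinks. We do not know whether the rate in Proposition 1 is sharp.

# Appendix

We first record some bounds that hold for every model, using the notation of Section 5. Let $x\in\mathcal X$.

Since $f\ge0$ and $f^*_\mu\le\bar s$, every $y$ with positive slack has $s(x,y)\le\bar s$ and $\ell_i(y)\le\bar s/\underline x$. Minimizers of (1) have slack at least $\mu_2$ and satisfy $\Omega(z)\le\bar s/\nu$. Hence $A<\infty$ and

$$-\tau\ln\bar s\le\varphi_{\mu,\theta,\tau}(x)\le A-\tau\ln\mu_2.\tag{6}$$

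An upper bound on $\Phi$ bounds $\Omega(y)$ from above and the slack away from zero. So minimizers of (2) exist. Locally in $x$, the minimization can be restricted to a fixed compact set on which the slack is bounded away from zero, as Danskin's theorem requires.

## A. Proofs of Section 3

### A.1 Proof of Lemma 1

Write $\mathcal L=\rho\circ\omega$ with $\omega$ convex and $\rho$ increasing. For the squared error, take $\omega=\|u-v\|$ and $\rho(t)=t^2/2$ on $t\ge0$. For the other losses, take $\rho(t)=\ln(1+e^t)$, with $\omega=-vu$ or $\omega=\ln\sum_{k\ne v}e^{u_k-u_v}$.

Put $\eta=16\gamma_B$. In each case $\rho''\ge\eta(\rho')^2$ wherever $\rho\le B$. Hence $e^{-\eta\mathcal L}$ is concave on $\{\mathcal L\le B\}$, which gives

$$\mathcal L\Big(\frac{u+u'}2\Big)\le\frac{\mathcal L(u)+\mathcal L(u')}2-\frac1\eta\ln\cosh\frac{\eta(\mathcal L(u)-\mathcal L(u'))}2 .$$

The claim follows from $\eta B\le1$ and $\ln\cosh t\ge t^2/4$ for $|t|\le1$. ∎

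### A.2 Proof of Theorem 1

**Part 1: the LL value function.** Work on a compact convex $\mathcal X$. Let $z,z'$ minimize (1) at $x,x'$, with losses at most $B$. Test (1) at $x$ with their midpoint from (4). Lemma 1 gives

$$\langle x,\ell(z')-\ell(z)\rangle+\nu\big(\Omega(z')-\Omega(z)\big)\ge2\gamma_B\underline x\,\|\ell(z')-\ell(z)\|^2 .$$

Add the same inequality with the roles exchanged and apply Cauchy–Schwarz:

$$\|\ell(z')-\ell(z)\|\le K\|x'-x\|.\tag{7}$$

Taking $x'=x$ shows that the loss vector is unique. Hence $\nabla f^*_\mu=\ell(z)$, and this gradient is $K$-Lipschitz on $\mathcal X$.

**Part 1: the barrier problem.** Now take $B=\bar s/\underline x$. Let $y$ minimize (2) at $x$, and let $y'$ have positive slack at $x$. Write $\Delta\ell$ and $\Delta s$ for the differences of their loss vectors and slacks.

The slack of their midpoint exceeds their mean slack by at least $\gamma_B\underline x\|\Delta\ell\|^2$. On $(0,\bar s]$, the function $-\ln$ has slope at most $-1/\bar s$ and second derivative at least $1/\bar s^2$. Also, $F$ is convex in the predictions. Testing (2) with the midpoint therefore gives

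$$\Phi(x,y')-\Phi(x,y)\ge\frac{2\tau\gamma_B\underline x}{\bar s}\|\Delta\ell\|^2+\frac{\tau}{4\bar s^2}(\Delta s)^2 .\tag{8}$$

All minimizers thus share their loss vector and slack. They consequently share

$$\nabla_x\Phi(x,y)=\tau\,\frac{\ell(y)-\nabla f^*_\mu(x)}{s(x,y)},\tag{9}$$

and Danskin's theorem gives $\nabla\varphi_{\mu,\theta,\tau}=G$.

Next let $y'$ minimize (2) at a nearby $x'$, and put $\delta=\|\Delta\ell\|+|\Delta s|$. Both slacks are bounded away from zero on $[x,x']$. At a point $\zeta$ of this segment they differ by $\Delta s-\langle\zeta-x,\Delta\ell\rangle$. By (9), the gradient of $\Phi(\cdot,y')-\Phi(\cdot,y)$ is therefore $O(\delta)$ on the segment.

This difference is non-positive at $x'$, so (8) gives $\delta^2=O(\delta\|x'-x\|)$. Hence $\delta=O(\|x'-x\|)$, with locally uniform constants. By (7) and (9), $G$ is locally Lipschitz.

**Part 2.** Fix $\varepsilon\in(0,1]$ and $q\in\mathbb R^\Xi$. List each input $\xi$ with labels $\pm V$ and weights $(\varepsilon\pm q_\xi/V)/2$. For large $V$ the weights lie in $(0,1)$, and

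$$\langle x,\ell(y)\rangle=\tfrac\varepsilon2\|h(y)\|^2-\langle q,h(y)\rangle+\text{const}.\tag{10}$$

The two losses at an input determine the prediction there. So differentiability of $f^*_\mu$ implies that $H-\langle q,\cdot\rangle$ has a unique minimizer, where $H=\nu R+\frac\varepsilon2\|\cdot\|^2$. This holds for every $q$. By Danskin's theorem, the conjugate $H^*$ is differentiable, and $\nabla H^*(q)$ is that minimizer.

Let $u$ lie in the relative interior of $\operatorname{dom}H^{**}$, and choose $q\in\partial H^{**}(u)$. Then $u=\nabla H^*(q)$, so

$$H(u)=\langle q,u\rangle-H^*(q)=H^{**}(u).$$

Any other point of $\operatorname{dom}H^{**}$ is the endpoint of a segment from the relative interior, along which $H^{**}$ is continuous. Lower semicontinuity gives $H\le H^{**}$ there too. Since $H\ge H^{**}$ everywhere, $H$ is convex. Letting $\varepsilon\to0$ shows that $R$ is convex. ∎

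## B. Proofs of Section 4

For $D=2$, write $h_y(\xi)=\sum_ja_j\sigma(\langle w_j,\xi\rangle)$. For scalar outputs, put $g_q(w)=\sum_\xi q_\xi\,\sigma(\langle w,\xi\rangle)$. Then

$$\Omega(y)-\langle q,h(y)\rangle=\sum_j\Big[\tfrac12\big(a_j^2+\|w_j\|^2\big)-a_jg_q(w_j)\Big].\tag{11}$$

We use two observations.

- The predictions of the minimizers of (11) are the minimizers of $R-\langle q,\cdot\rangle$. Under hidden convexity they form a convex set.
- If $|g_q(w)|\le\|w\|$ for all $w$, each summand is non-negative. It vanishes exactly when $a_j=g_q(w_j)=\pm\|w_j\|$.

### B.1 Proof of Lemma 2

**Part 1.** Place the networks $\sqrt{1-t}\,y$ and $\sqrt t\,y'$ side by side. The result satisfies (4) with $2M$ neurons.

Suppose more than $cN$ neurons $y_j=(a_j,w_j)$ are non-zero. Their prediction vectors $u_j\in\mathbb R^{cN}$ satisfy a non-trivial relation $\sum_jb_ju_j=0$. Choose its sign so that $\sum_jb_j\|y_j\|^2\ge0$, and scale it so that $\max_jb_j=1$. Replacing each $y_j$ by $\sqrt{1-b_j}\,y_j$ preserves the predictions, does not increase $\Omega$, and removes a neuron. Repeat until at most $cN$ remain.

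**Part 2.** The minimum of $\frac12(\|W_1\|_F^2+\|W_2\|_F^2)$ over $W_2W_1=W$ is the nuclear norm of $W$ when $M\ge\operatorname{rank}W$ (Srebro et al., 2004). This is convex in $W$, and the predictions are linear in $W$. An output bias enters the predictions linearly and adds a convex cost. ∎

### B.2 Proof of Lemma 3

Choose $u=h(y)$ with $\langle q,u\rangle\ne0$. Since $h(0)=0$, hidden convexity would give $y_t$ with $h(y_t)=tu$ and $\Omega(y_t)\le t\,\Omega(y)$. Then $y_t\to0$ as $t\downarrow0$, while

$$\frac{|\langle q,h(y_t)\rangle|}{\Omega(y_t)}\ge\frac{|\langle q,u\rangle|}{\Omega(y)}>0 .$$

This contradicts flatness. ∎

### B.3 Proof of Theorem 2

**Part 1.** By Lemma 2, only $\sigma(t)=b_0+b_1t$ with $b_0b_1\ne0$ remains. The network computes $\alpha+\langle\zeta,\xi\rangle$, where $\alpha=b_0\sum_ja_j$ and $\zeta=b_1\sum_ja_jw_j$.

Fix $(\alpha,\zeta)$. Since $M\ge2$, the value $r=\|a\|^2$ can be any number with $r\ge\alpha^2/(Mb_0^2)$. For given $r$, the least cost is

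$$\frac r2+\frac{\|\zeta\|^2}{2b_1^2r},$$

interpreted at $r=0$ as $0$ if $\zeta=0$ and $+\infty$ otherwise. The cost and the constraint are jointly convex in $(\alpha,\zeta,r)$. Hence $R$ is convex.

**Part 2.** There are three cases.

*(a) $D\ge3$.* Take the scalar inputs $0$ and $1$. Local Lipschitz continuity gives $h_y(1)-h_y(0)=O(\|y\|^D)$. So $q=(-1,1)$ is flat, provided some network distinguishes the two inputs.

If $|r|<|r'|$, there is $b$ with $|\sigma(br)|\ne|\sigma(br')|$. Otherwise $|\sigma(t)|=|\sigma(tr/r')|$ for all $t$, and iteration would make $|\sigma|$, hence $\sigma$, constant. Applying this layer by layer gives a chain of single neurons that distinguishes $0$ from $1$. The chain embeds in any widths by setting the other weights to zero. Lemma 3 applies.

*(b) $D=2$ and $\tilde\sigma=\sigma-\sigma(0)$ is not positively homogeneous.* Choose non-zero $r,r'$ of the same sign with $\tilde\sigma(r)/r\ne\tilde\sigma(r')/r'$. On the inputs $0,r,r'$, take $q=(r-r',\,r',\,-r)$. Then

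$$g_q(w)=r'\tilde\sigma(rw)-r\tilde\sigma(r'w).$$

The one-sided derivatives at $0$ cancel, so $g_q(w)=o(|w|)$, whereas $g_q(1)\ne0$. Thus $q$ is flat, and Lemma 3 applies.

*(c) $D=2$ and $\sigma(t)=b_0+b_1t+b_2|t|$ with $b_0b_2\ne0$.* Take the inputs $0,\pm e_1,\pm e_2,\pm(e_1+e_2)$ in $\mathbb R^2$. Set $q=1/(4b_2)$ at $\pm e_1,\pm e_2$ and $q=0$ at $\pm(e_1+e_2)$. Choose $q$ at the origin so that $g_q(w)=1+\frac12\|w\|_1$.

Minimizing a summand of (11) over $a_j$ leaves $\frac12(\|w_j\|^2-g_q(w_j)^2)$. This is minimized exactly at $w_j=(\pm1,\pm1)$, with $a_j=2$. So (11) has finitely many minimizers.

The network with all $w_j=(1,1)$ and the one with all $w_j=(1,-1)$ give different values of $h_y(\xi)+h_y(-\xi)$ at $\xi=e_1+e_2$. The optimal predictions form a finite set with more than one point, which is not convex.

**Part 3.** First let $N$ be odd. Let $\xi_1,\dots,\xi_N$ be equally spaced on the unit circle of $\mathbb R^2$, and let $q$ be constant and positive. Since $\sum_i\xi_i=0$, the function $g_q$ is proportional to $\sum_i|\langle w,\xi_i\rangle|$.

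The lines $\xi_i^\perp$ cut the plane into $2N$ congruent sectors, bisected by the vectors $\pm\xi_k$. On each sector, $g_q$ is linear and symmetric about the bisector. Its maximizers on the circle are therefore exactly the $\pm\xi_k$. Scale $q$ so that the maximum is $1$.

By (11), the optimal predictions are the non-negative combinations of at most $M$ of the $2N$ vectors $(\sigma(\pm\langle\xi_k,\xi_i\rangle))_i$. We claim that these vectors span $\mathbb R^N$. Adding the two signs, it suffices to show that the matrix $(|\langle\xi_k,\xi_i\rangle|)$ is invertible.

Suppose $\psi=\sum_kb_k|\langle\xi_k,\cdot\rangle|$ vanishes at every $\xi_i$. It is linear on each sector and zero on its bisector, so it takes opposite values at the sector's two unit edge vectors. Crossing $N$ sectors, an odd number, gives $\psi(-w)=-\psi(w)$ on the edges. Since $\psi$ is even, it vanishes on the edges and hence everywhere. Only its $k$-th term can have a kink along $\xi_k^\perp$, so every $b_k=0$.

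The optimal set thus contains $0$ and spans $\mathbb R^N$. If it were convex, it would have an interior point. For $M<N$ this is impossible, because it lies in a finite union of proper subspaces.

For even $N$, use this construction with $N-1$ points and add the input $e_3$ with coefficient $-1$. Then $|g_q(w)|\le\|w\|$ still holds, and the only new extremal direction is $e_3$. It contributes the missing coordinate direction of $\mathbb R^N$, so the same argument applies. ∎

### B.4 Proof of Theorem 3

**Part 1.** Put $\Gamma(y)=\langle\bar x,\ell(0)-\ell(y)\rangle$. Let $q_i=\bar x_iv_i$ for the squared error, and $q_i=\bar x_iv_i/2$ for the logistic loss. Convexity and non-negativity of the losses give

$$\Gamma(y)\le\sum_iq_ih_y(\xi_i),\qquad \Gamma(y)\le\bar\Gamma:=\langle\bar x,\ell(0)\rangle .$$

There is a function $\varepsilon$, independent of the widths and with $\varepsilon(r)\to0$ as $r\to0$, such that

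$$\Gamma(y)\le\varepsilon(\|y\|)\,\Omega(y).\tag{12}$$

For $D\ge3$, this follows from $\sum_iq_i=0$ and $|h_y(\xi)-h_y(0)|\le\operatorname{Lip}(\sigma)^{D-1}\|y\|^D\|\xi\|$. For $D=2$, condition (5) gives $g_q(w)=o(\|w\|)$, and $\sum_j|a_j|\|w_j\|\le\Omega(y)$.

Multiply the last layer of the separating network by a small $\delta>0$. The resulting $y^\delta$ satisfies $\Gamma(y^\delta)\ge c_1\delta$ for some $c_1>0$. Hence

$$\kappa:=\sup_{y\ne0}\frac{\Gamma(y)}{\Omega(y)}\ge\kappa_0>0,$$

with $\kappa_0$ independent of the widths. By (12) and $\Gamma\le\bar\Gamma$, the supremum is attained at some $z$ with $\Omega(z)\ge r_0$, where $r_0>0$ is also independent of the widths. In particular, $\kappa\le\bar\Gamma/r_0$.

At $x=(\nu/\kappa)\bar x$, the objective of (1) exceeds its value at $0$ by $\nu(\Omega-\Gamma/\kappa)\ge0$. So both $0$ and $z$ are minimizers. By Danskin's theorem, the slope along $\bar x$ drops by at least $\Gamma(z)\ge\kappa_0r_0$.

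**Part 2.** We use only that $0$ and some $z\ne0$ both minimize (1) at $x$. Put $b(t)=f^*_\mu(tx)$. Then

$$b'_-(1)-b'_+(1)\ge\langle x,\ell(0)-\ell(z)\rangle=\nu\,\Omega(z)>0 .$$

The function $(\theta,\tau)\mapsto\varphi_{\mu,\theta,\tau}(x)$ is finite and concave, and each minimizer $y$ supplies the supergradient $(\Omega(y),-\ln s(x,y))$. For almost every $(\theta,\tau)$, all minimizers therefore share $\Omega(y)$ and the slack $s$. They then also share $\langle x,\ell(y)\rangle$.

For such parameters, define

$$\Psi(t,b)=\min_y\;F(y)+\theta\,\Omega(y)-\tau\ln\big(b-f(tx,y)\big).$$

The compactness argument following (6) applies near $(1,b(1))$. By Danskin's theorem, $\Psi$ is differentiable there, with $\partial_b\Psi=-\tau/s\ne0$. Hence $\varphi_{\mu,\theta,\tau}(tx)=\Psi(t,b(t))$ has unequal one-sided derivatives at $t=1$.

**Part 3.** Extend $\bar x$ by zero on the added samples. Put $x^0=(\frac12,\dots,\frac12)$ and $E(y)=\langle x^0,\ell(y)-\ell(0)\rangle$. The two losses at an input sum to a smooth, even, convex function of the prediction. So $E\ge0$ and $E(y^\delta)=O(\delta^2)$.

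As in part 1, the supremum

$$\frac1t=\sup_{y\ne0}\frac{\Gamma(y)}{\nu\,\Omega(y)+E(y)}$$

is positive and attained at some $z\ne0$. Both $0$ and $z$ then minimize (1) at $x^0+t\bar x$, and the proof of part 2 gives both non-differentiability statements. Testing with $y^\delta$ for $\delta=\sqrt\nu$ shows that $t=O(\sqrt\nu)$. ∎

### B.5 Proof of Proposition 1

We use Maurey's sampling argument (see Barron, 1993). Let $z^*$ minimize (1) at width $\max(M,N)$, with training predictions $u^*$. Put

$$r=\sum_j|a_j|\|w_j\|\le\Omega(z^*)\le\frac{\|v\|_x^2}{2\nu}.$$

Then $u^*=r\,\mathbb E\phi$ for a random vector $\phi=\pm(\sigma(\langle w,\xi_i\rangle))_i$ with $\|w\|=1$. In particular, $\|\phi\|_x^2\le\Lambda$.

The average of $M$ independent copies of $r\phi$ is computed by a width-$M$ network of cost $r$. Its expected objective exceeds the wide optimum by at most $r^2\Lambda/(2M)$.

By Lemma 2, the wide objective is $1$-strongly convex in the predictions for the norm $\|\cdot\|_x$. So the predictions $u,u'$ of $z,z'$ lie within $r\sqrt{\Lambda/M}$ of $u^*$. Comparison with the zero network gives $\|u-v\|_x,\|u'-v\|_x\le\|v\|_x$. By Cauchy–Schwarz,

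$$\sum_ix_i|\ell_i(z)-\ell_i(z')|\le\|v\|_x\|u-u'\|_x\le2r\|v\|_x\sqrt{\Lambda/M}.$$

The bound on $r$ completes the proof. ∎

### B.6 Proof of Theorem 4

**Part 1.** Use scalar inputs. Let $k$ be a non-constant function computed by a chain of $D-2$ neurons, as in B.3(a), with $k(\xi)=\xi$ if $D=2$.

Suppose $\sigma(bk)$ were a polynomial of degree at most $p$ for every $b$. Differentiating in $b$ at $0$ shows that each $\sigma^{(j)}(0)k^j$ would be one too. The powers of $k$ are linearly independent, so only finitely many $\sigma^{(j)}(0)$ could be non-zero. This contradicts the assumption on $\sigma$.

Some network function therefore has a non-zero divided difference on some $p+2$ points. Let $q$ be the coefficient vector of that divided difference.

At any widths, $h_y(\xi)$ is a smooth function of $W_1\xi$ and the other weights. Hence $\partial_\xi^{p+1}h_y=O(\|y\|^{p+1})$ as $y\to0$, uniformly on bounded intervals. It follows that $\langle q,h(y)\rangle=O(\|y\|^{p+1})=o(\Omega(y))$, and Lemma 3 applies.

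**Part 2.** Let $\mathcal C_0\subset\mathbb R^\Xi$ be the convex hull of the input coordinate functions and their negatives. Put $\mathcal C_l=\operatorname{conv}(\pm\sigma(\mathcal C_{l-1}))$.

If $\Omega(y)\le1$, then $h(y)\in\mathcal C_{D-1}$ by induction over the layers. Conversely, Carathéodory's theorem writes each point of $\mathcal C_l$ as a convex combination of $N+1$ points of $\pm\sigma(\mathcal C_{l-1})$. So every point of $\mathcal C_{D-1}$ is computed by a tree-shaped network with $\Omega\le1$ that fits in the given widths.

Both $h$ and $\Omega$ are positively homogeneous of degree $D$. Thus $R$ is the gauge of the convex set $\mathcal C_{D-1}$. ∎

## C. Proof of Theorem 5

Drop the index $l$, and put $s=s(x,y)$ and $\lambda=\tau/s$.

We first bound $\lambda$. Apply (4) to $y$ and a minimizer $z$ of (1). The point $y_t$ has slack at least $(1-t)s+t\mu_2$. Its value of $F+\theta\Omega$ exceeds that of $y$ by at most $tA$. Optimality of $y$ gives

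$$0\le tA-\tau\ln\big(1+t(\mu_2/s-1)\big).$$

Dividing by $t$ and letting $t\downarrow0$ yields $\lambda\le\bar\lambda:=(A+\tau)/\mu_2$.

Let $\Delta=x_{l+1}-x_l$. Since $\alpha G=(\ell(y)-\ell(z))/K$, the projection inequality gives $\langle\ell(z)-\ell(y),\Delta\rangle\ge K\|\Delta\|^2$. By (7) and the affine dependence of $f$ on $x$,

$$s(x+\Delta,y)\ge s+\langle\ell(z)-\ell(y),\Delta\rangle-\tfrac K2\|\Delta\|^2\ge s+\tfrac K2\|\Delta\|^2 .$$

This proves feasibility. If $\|\Delta\|>\alpha\epsilon$, testing (2) at $x+\Delta$ with $y$ gives

$$\varphi_{\mu,\theta,\tau}(x)-\varphi_{\mu,\theta,\tau}(x+\Delta)\ge\tau\ln\Big(1+\frac{K\|\Delta\|^2}{2s}\Big)\ge\tau\ln\Big(1+\frac{\epsilon^2}{2\tau\bar\lambda K}\Big).$$

The other steps do not increase the objective. By (6), the total decrease is at most $A+\tau\ln(\bar s/\mu_2)$. The count follows from $1/\ln(1+r)\le1+1/r$. ∎

## D. Proof of Proposition 2

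There are five distinct inputs, so Lemma 2 gives hidden convexity.

Call the training inputs $\xi_1,\dots,\xi_4$, in the order listed. For $t\in[0,1]$, put

$$w_t=\xi_1+\xi_2+t\xi_3+t\xi_4=(1+t,\,1+t,\,2t),$$

$$q=\frac{(1,1,t,t)}{\|w_t\|},\qquad \bar u_i=\langle w_t,\xi_i\rangle .$$

Give the labels $\pm10$ at $\xi_i$ the weights $\frac12\big(1\pm(\bar u_i+q_i)/10\big)$. This defines a continuous path $x(t)$ in $(0,1)^8$. With $h(y)$ denoting the four training predictions, (10) gives

$$f(x(t),y)=\tfrac12\|h(y)-\bar u\|^2+\big[\Omega(y)-\langle q,h(y)\rangle\big]+\text{const}.$$

All inner products $\langle\xi_i,\xi_j\rangle$ are non-negative. Hence $\|\sum_i\pm q_i\xi_i\|\le\|\sum_iq_i\xi_i\|=1$ for all signs, and so $0\le g_q(w)\le\|w\|$. By (11), the bracket is non-negative. One neuron with $a=\|w\|$ computing $|\langle w_t,\xi\rangle|$ makes both terms vanish. Every LL minimizer must therefore do the same.

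Let $t>0$. The inner products along the chain $\xi_1,\xi_3,\xi_4,\xi_2$ are positive, so only equal signs give norm $1$. Every non-zero neuron of a minimizer is thus parallel to $w_t$. Since $h(y)=\bar u$, the minimizer computes $|\langle w_t,\xi\rangle|$, and

$$\varphi(x(t))=\tfrac12(2+2t)^2\ge2 .$$

At $t=0$, a neuron with $a=\|w\|$ computing $|\langle e_1-e_2,\xi\rangle|$ also makes both terms vanish. It predicts $0$ at the validation input, so $\varphi(x(0))=0$. ∎
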